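# The Value of Residual Depth Beyond First Order: A Sharp Local-to-Global Law

Claude

*Autonomous unpublished manuscript*

## Abstract

If one inserted block has almost no first-order value, how much can a fully trained stack of new blocks still gain? We determine the worst case, jointly in the first-order score, the inserted depth, and the weight budget. Insert $L$ ReLU residual blocks of arbitrary widths and total weight-decay cost $B$ below a convex prediction head, and put $\Lambda=(1+B/L)^L$. If the best single-neuron score is at most $e^{-\lambda}$ and $L\ge2$, the largest possible risk reduction is $\min\{1,\Lambda\lambda^{-3/2}\}$, up to a power of $\log\lambda$. For a growth protocol fixed in advance, the law is $\min\{1,\Lambda\lambda^{-1}\}$. Gaussian ReLU features attain it, and no residual family with at most $e^\lambda$ parameters does better. The bounds are independent of the hidden dimension and need no realizability or weak-learning condition. At unlimited depth they give a sharp threshold: a score $s$ certifies budgets up to $(3/2+o(1))\log\log(1/s)$ in the first case and $(1+o(1))\log\log(1/s)$ in the second.

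## 1 Introduction

A decision to stop deepening a network asserts that deeper networks would not do much better. The evidence available at a checkpoint is much narrower: it consists of activations and their gradients. A theory of depth sufficiency has to connect the two.

Liu et al. (2026), building on Cheng et al. (2026), settle the infinitesimal question. A zero-output block admits a descent direction exactly when the conditional activation gradient has a nonzero projection onto the block's tangent space. They note that this leaves open improvements of higher order. It also gives no meaning to a score that is small but nonzero. Moreover, the first derivative of a joint insertion is the sum of the derivatives of its blocks, so it does not distinguish blocks in series from blocks in parallel. It is therefore unclear whether a first-order score says anything quantitative about depth.

We show that it does, and we determine how much. The table gives the worst-case gain from $L$ globally optimized blocks of total cost $B$ when the score is at most $e^{-\lambda}$. Here $\Lambda=(1+B/L)^L$, and the entries are tight up to powers of $\log\lambda$.

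| First-order probe | Worst-case remaining gain | Certified budget at unlimited depth |
|---|---|---|
| Best single neuron ($L\ge2$) | $\min\{1,\Lambda\lambda^{-3/2}\}$ | $(3/2+o(1))\log\lambda$ |
| Best protocol fixed in advance | $\min\{1,\Lambda\lambda^{-1}\}$ | $(1+o(1))\log\lambda$ |

The main difficulty is an upper bound that is uniform in depth. Replacing activations by polynomials one layer at a time multiplies the degrees, so the exponent deteriorates with each block. We instead write the whole stack as one contractive fixed-point equation whose feedback matrix has small nuclear norm. We then solve this equation by a randomized iteration on a finite state space. The degrees of successive steps add, and only polylogarithmically many steps are needed.

The paper has three contributions. First, we prove the two laws above, including their dependence on depth and budget. Second, we show that Gaussian ReLU features are optimal among all fixed protocols, and that choosing a neuron after seeing the gradient is strictly better. Third, we extend the certificate to insertions at all locations combined with retraining, and to finite probe samples.

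## 2 Related Work

Function-preserving growth goes back at least to Chen, Goodfellow, and Shlens (2016). Gradient-based insertion scores are used by Evci et al. (2022) and Verbockhaven et al. (2024). The best-neuron score certifies optimality within one hidden layer (Bengio et al. 2006; Bach 2017). Our comparator has arbitrary depth.

Residual boosting obtains global guarantees under weak-learning conditions (Huang et al. 2018; Nitanda and Suzuki 2018; Suggala, Liu, and Ravikumar 2020; Zozoulenko, Cass, and Gonon 2025). Like the realizability assumption of Liu et al. (2026), these require one block to capture a substantial part of the remaining signal. Bartlett, Evans, and Long (2018) prove global optimality of critical points when the near-identity layers range over all functions. We assume no relation between the signal and the blocks.

Layerwise polynomial approximation gives dimension-free bounds for deep networks (Zhang, Lee, and Jordan 2016). For ReLU networks of depth $D$ and accuracy $\varepsilon$, the bound of Goel et al. (2017) is exponential in $\varepsilon^{-D}$. Safran, Eldan, and Shamir (2019) study the roles of accuracy and dimension in depth separation. Parkinson et al. (2024) and Maiale (2026) separate one hidden layer from two under norm constraints. These works do not give an accuracy exponent that is uniform in depth.

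Our proofs borrow several ideas. Rescaling a feed-forward network into a contractive implicit model appears in El Ghaoui et al. (2021). Dyadic splitting of triangular matrices is classical (see Kwapień and Pełczyński 1970). Our rounding rule uses the Fejér–Korovkin kernel and is modeled on quantum gradient and mean estimation (Jordan 2005; Cornelissen, Hamoudi, and Jerbi 2022), read through the polynomial method (Beals et al. 2001). Multilevel quantum estimation of nested expectations (Blanchet et al. 2025; Sun, Wang, and Blanchet 2026) is related in spirit. No quantum result is used. The lower bounds apply Paturi's (1992) theorem and Sherstov's (2011) pattern-matrix method, with a dimension count as in Kamath, Montasser, and Srebro (2020).

## 3 Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

A *checkpoint* consists of a distribution of pairs $(x,y)$, a nonnegative loss $\ell$, and a reference model $f_{\rm old}=f_{\rm top}\circ f_{\rm bot}$. Write $R(f)=\mathbb E\,\ell(f(x),y)$ and
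$$z=f_{\rm bot}(x)\in\mathbb R^N,\qquad q=\nabla_z\ell(f_{\rm top}(z),y),\qquad m(z)=\mathbb E[q\mid z].$$

Let $\sigma$ be the ReLU and $\bar z=(z,1)$. A *block* is a map $z\mapsto z+V\sigma(U\bar z)$ of any width. Its *cost* is $\frac12(\|U\|_F^2+\|V\|_F^2)$. A *stack* is a finite composition of blocks, and its cost is the sum of their costs. The *remaining value of depth* is
$$\Delta_{L,B}=R(f_{\rm old})-\inf_T R(f_{\rm top}\circ T\circ f_{\rm bot}),$$
where $T$ ranges over stacks with at most $L$ blocks and cost at most $B$. We allow $L=\infty$, meaning any finite depth. The *amplification* of this class is
$$\Lambda=(1+B/L)^L,\qquad\text{with }\Lambda=e^B\text{ for }L=\infty .$$

### 3.2 Assumptions

All checkpoints below satisfy two assumptions.

**Assumption 1 (Normalization).** We have $\|z\|\le1$ almost surely, $\mathbb E\|q\|^2\le1$, and $R(f_{\rm old})\le1$.

**Assumption 2 (Convex head).** For every $y$, the map $z\mapsto\ell(f_{\rm top}(z),y)$ is convex and differentiable.

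Assumption 2 holds for a linear head with squared or cross-entropy loss. The network $f_{\rm bot}$ is arbitrary. The distribution is also arbitrary, so the results apply to empirical risks as well.

### 3.3 Notation

**Searched score.** The zero-output neuron with input weight $w\in\mathbb R^{N+1}$ has output-weight gradient
$$g(w)=\mathbb E[q\,\sigma(w\cdot\bar z)].$$
The *best-neuron score* is $\mathcal S=\sup_{\|w\|=1}\|g(w)\|$.

**Fixed protocols.** A *fixed protocol with $p$ parameters* is a possibly random linear space of locally bounded measurable maps $\mathbb R^N\to\mathbb R^N$, of dimension at most $p$. It represents the combined tangent spaces of the admissible residual families. It may depend on the reference model but not on the data distribution.

Following Liu et al. (2026), its growth value is $\mathcal V=\|\Pi m\|_{L_2}$, where $\Pi$ is the orthogonal projector onto that space under the law of $z$. Set $\overline{\mathcal V}=(\mathbb E\mathcal V^2)^{1/2}$, with the expectation over the protocol.

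The *Gaussian protocol* of width $r\ge1$ is the space $\{z\mapsto V\sigma(U\bar z):V\in\mathbb R^{N\times r}\}$, where $U$ has independent standard Gaussian entries. Its root-mean-square gradient per feature is
$$\kappa=\big(\mathbb E_{w\sim\mathcal N(0,I)}\|g(w)\|^2\big)^{1/2}.$$

**Fourier representations.** Let $\mathbb B$ be the unit ball of $\mathbb R^N$. Suppose $F(z)=\int e^{i\xi\cdot z}\,d\mu(\xi)$ on $\mathbb B$ for a complex scalar or vector measure $\mu$. We say that $F$ has

- *mass* $S$ if $\int d|\mu|\le S$;
- *moment* $S$ if $\int(1+\|\xi\|)^2\,d|\mu|\le S$;
- *bandwidth* $\Omega$ if $\mu$ is supported on $\|\xi\|\le\Omega$.

Masses and moments add under sums and multiply under products. Bandwidths add under products.

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. A superscript $\circ$ removes the bias column. The letters $C,c$ denote positive absolute constants that may change between occurrences.

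## 4 Global Residual Depth Saturation

### 4.1 Main Theorem: A Sharp Local-to-Global Law

**Theorem 1 (Value of depth given the best-neuron score).** Let $\lambda\ge3$, $B\ge1$, and $2\le L\le\infty$.

1. Every checkpoint with $\mathcal S\le e^{-\lambda}$ satisfies
$$\Delta_{L,B}\le C(\log\lambda)^9\min\{1,\Lambda\lambda^{-3/2}\}.$$
2. There is a checkpoint, depending only on $\lambda$, with $N\le C\lambda$ and $\mathcal S\le e^{-\lambda}$, such that
$$\Delta_{L,B}\ge c\min\{1,\Lambda\lambda^{-3/2}\}.$$

For one block of any width, convexity gives $\Delta_{1,B}\le B\mathcal S\le Be^{-\lambda}$. The second block therefore changes the worst case from exponentially small to polynomially small in $\lambda$. Further blocks leave the exponent $3/2$ unchanged and enter only through $\Lambda$.

### 4.2 The Best Fixed Protocol

The framework of Liu et al. (2026) fixes the residual family before the gradient is observed. The next theorem determines the price of doing so without access to the data.

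**Theorem 2 (Value of depth given a fixed protocol).** Let $\lambda\ge3$, $B\ge1$, and $1\le L\le\infty$.

1. If $\kappa\le e^{-\lambda}$, or if a Gaussian protocol of some width has $\overline{\mathcal V}\le e^{-\lambda}$, then
$$\Delta_{L,B}\le C(\log\lambda)^7\min\{1,\Lambda\lambda^{-1}\}.$$
2. Let $N\ge C\lambda$. For every fixed protocol with at most $e^\lambda$ parameters, there is a checkpoint with $\overline{\mathcal V}\le e^{-\lambda}$ and
$$\Delta_{L,B}\ge c\min\{1,\Lambda\lambda^{-1}\}.$$

Part 2 places no restriction on the architecture of the probing blocks. Substituting $\Lambda=e^B$ in both theorems gives a phase transition.

**Corollary 1 (Certified budget).** Let $B=\alpha\log\lambda$ with $\alpha>0$ fixed, and let $\lambda\to\infty$. Over checkpoints with $\mathcal S\le e^{-\lambda}$, the supremum of $\Delta_{\infty,B}$ tends to zero if $\alpha<3/2$. It is at least $c$ if $\alpha\ge3/2$. For the best fixed protocol with at most $e^\lambda$ parameters, the corresponding threshold is $\alpha=1$.

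At a fixed depth $L\ge2$ and budget $B=\lambda^\alpha$, the two thresholds are instead $\alpha=3/(2L)$ and $\alpha=1/L$.

### 4.3 Flattening a Stack

Both upper bounds follow from an approximation theorem. Call a block *contractive* if $\|U\|\|V\|\le1/2$. Such a block is a bijection. A *two-sided stack* is a composition of blocks and inverses of contractive blocks, where an inverse has the cost of its block. To two-sided stacks of cost at most $B$ we assign the amplification $\Lambda=e^{4B}$.

**Theorem 3 (Depth-uniform flattening).** Let $k\ge16$ be an integer and $H=1+2\log k$. Let $T$ be a stack or two-sided stack with amplification $\Lambda\le k^2$. There are $F_1,F_2:\mathbb B\to\mathbb R^N$ with the following properties.

1. $F_1$ has moment $\Lambda e^{CkH^3}$, and
$$\sup_{z\in\mathbb B}\|T(z)-z-F_1(z)\|\le C\Lambda H^4k^{-3/2}.$$
2. $F_2$ has mass $\Lambda e^{CkH^3}$ and bandwidth $CkH^3$, and
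$$\sup_{z\in\mathbb B}\|T(z)-z-F_2(z)\|\le C\Lambda H^4k^{-1}.$$

### 4.4 Insertion at Every Location

Suppose $f_{\rm bot}=G\circ f_0$, where $G$ is a stack of cost at most $B$. Define
$$\Delta_B^{\rm all}=R(f_{\rm old})-\inf_TR(f_{\rm top}\circ T\circ f_0),$$
where $T$ ranges over all stacks of cost at most $B$. Within this budget, the competitor may insert blocks anywhere in $G$, retrain the existing blocks, or replace $G$ by a deeper stack trained from scratch.

**Corollary 2 (Depth-wide certificate).** The upper bounds of Theorems 1 and 2 hold for $\Delta_B^{\rm all}$ in either of the following cases.

1. The blocks of $G$ are contractive, and $\Lambda=e^{8B}$.
2. The probing features are read from $f_0(x)\in\mathbb B$ in place of $z$, the gradient $q$ is unchanged, and $\Lambda=e^B$.

In the first case, the score at the last location alone certifies all locations. Some condition on $G$ is necessary there. Take $G(t)=t-\sigma(t)$, equally likely inputs $1/4$ and $3/4$ with labels $-1$ and $1$, the identity head, and loss $\frac12(f-y)^2$. The conditional activation gradient vanishes both before and after $G$. Yet replacing $G$ by the identity lowers the risk by $3/32$.

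### 4.5 Finite-Sample Certification

Draw $n$ independent probe examples after fixing the checkpoint, and independently draw standard Gaussian $w_1,\dots,w_r$. One forward and one backward pass give
$$\widehat\kappa^2=\frac1r\sum_{j=1}^r\Big\|\frac1n\sum_{i=1}^nq_i\,\sigma(w_j\cdot\bar z_i)\Big\|^2 .$$

**Proposition 1 (Observable certificate).** With probability at least $1-\delta$,
$$\kappa\le s:=\widehat\kappa+\Big(\frac2{n\delta}\Big)^{1/2}+\Big(\frac{24}{r\delta}\Big)^{1/4}.$$
On this event, if $s\le e^{-3}$, Theorem 2(1) holds with $\lambda=\log(1/s)$, simultaneously for all $L$ and all $B\ge1$.

## 5 Conclusion

A first-order score bounds the gain from arbitrarily many trained residual blocks, without realizability and in every dimension. The precision required is severe. To exclude a gain $\varepsilon$ in the worst case, the logarithm of the inverse score must be of order $(\Lambda/\varepsilon)^{2/3}$ for the best neuron and $\Lambda/\varepsilon$ for the best fixed protocol, up to logarithmic factors. Stopping rules with moderate thresholds on these scores must therefore rely on further structure in the data.

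The powers of $\log\lambda$ are not optimized. Our upper bounds do not cover attention or normalization inside the inserted blocks. Theorem 2(2) does not cover protocols adapted to the unlabeled hidden-state distribution.

## References

- Bach, F. 2017. Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Bartlett, P.; Evans, S.; Long, P. 2018. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. Preprint.
- Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; de Wolf, R. 2001. Quantum lower bounds by polynomials. *JACM*.
- Bengio, Y.; Le Roux, N.; Vincent, P.; Delalleau, O.; Marcotte, P. 2006. Convex neural networks. *NIPS 18*.
- Blanchet, J.; Hamoudi, Y.; Szegedy, M.; Wang, G. 2025. Non-linear quantum Monte Carlo. arXiv:2502.05094.
- Chen, T.; Goodfellow, I.; Shlens, J. 2016. Net2Net: Accelerating learning via knowledge transfer. *ICLR*.
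- Cheng, D.; et al. 2026. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297.
- Cornelissen, A.; Hamoudi, Y.; Jerbi, S. 2022. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*.
- El Ghaoui, L.; Gu, F.; Travacca, B.; Askari, A.; Tsai, A. 2021. Implicit deep learning. *SIAM J. Math. Data Sci.*
- Evci, U.; et al. 2022. GradMax: Growing neural networks using gradient information. *ICLR*.
- Goel, S.; Kanade, V.; Klivans, A.; Thaler, J. 2017. Reliably learning the ReLU in polynomial time. *COLT*.
- Huang, F.; Ash, J.; Langford, J.; Schapire, R. 2018. Learning deep ResNet blocks sequentially using boosting theory. *ICML*.
- Jordan, S. 2005. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*
- Kamath, P.; Montasser, O.; Srebro, N. 2020. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.
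- Kwapień, S.; Pełczyński, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Liu, Z.; Zhang, J.; Zhang, Y.; Tan, G.; Gao, X.; Liu, F.; Cheng, D. 2026. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664.
- Maiale, F. P. 2026. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
- Nitanda, A.; Suzuki, T. 2018. Functional gradient boosting based on residual network perception. *ICML*.
- Parkinson, S.; Ongie, G.; Willett, R.; Shamir, O.; Srebro, N. 2024. Depth separation in norm-bounded infinite-width neural networks. *COLT*.
- Paturi, R. 1992. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.
- Safran, I.; Eldan, R.; Shamir, O. 2019. Depth separations in neural networks: What is actually being separated? *COLT*.
- Sherstov, A. 2011. The pattern matrix method. *SIAM J. Comput.*
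- Suggala, A.; Liu, B.; Ravikumar, P. 2020. Generalized boosting. *NeurIPS*.
- Sun, Y.; Wang, G.; Blanchet, J. 2026. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
- Verbockhaven, M.; et al. 2024. Growing tiny networks: Spotting expressivity bottlenecks and fixing them optimally. arXiv:2405.19816.
- Zhang, Y.; Lee, J.; Jordan, M. 2016. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*.
- Zozoulenko, N.; Cass, T.; Gonon, L. 2025. Random feature representation boosting. *ICML*.

## Appendix A. Preliminary Estimates

**Lemma 1 (Ridge approximation).** Let $f:[-1,1]\to[-2,2]$ be 1-Lipschitz, let $\|e\|=1$, and let $0<\delta\le1$. On $\mathbb B$, the function $f(e\cdot z)$ is within $\delta$ of a real function of mass $C$ and bandwidth $C/\delta$.

*Proof.* Extend $f$ by reflection to a 1-Lipschitz function of period 4. Parseval's identity for $f'$ and Cauchy–Schwarz give $\sum_j|\hat f(j)|\le C$. Convolution with a Jackson kernel of degree $O(1/\delta)$ changes $f$ by at most $\delta$. The kernel is a probability density, so no Fourier coefficient increases in modulus. ∎

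For $k\ge2$, define the grid $\Gamma=\{-\pi+2\pi j/k:0\le j<k\}$ and
$$\omega_\theta=\sqrt{2/k}\,\sin(\pi\theta/k),\qquad \alpha(h,\hat h)=k^{-1/2}\sum_{\theta=0}^{k-1}\omega_\theta e^{i\theta(h-\hat h)}.$$

**Lemma 2 (Trigonometric rounding).** For $|h|\le1$, the numbers $|\alpha(h,\hat h)|^2$, $\hat h\in\Gamma$, form a probability distribution. Under it, $\mathbb E|\hat h-h|^2\le C/k^2$.

*Proof.* The first claim follows from the discrete Parseval identity and $\sum_{\theta<k}\omega_\theta^2=1$. Since $\omega_0=\omega_k=0$,
$$(e^{i(h-\hat h)}-1)\,\alpha(h,\hat h)=k^{-1/2}\sum_{\theta=1}^{k}(\omega_{\theta-1}-\omega_\theta)e^{i\theta(h-\hat h)}.$$
Parseval now gives $\mathbb E|e^{i(h-\hat h)}-1|^2\le2\pi^2/k^2$. Finally, $|t|\le C|e^{it}-1|$ for $|t|\le\pi+1$. ∎

**Lemma 3 (Scores control Fourier coefficients).** Let $(z,q)$ be any random pair with $\|z\|\le1$ and $\mathbb E\|q\|^2\le1$. Put $\chi(\xi)=\mathbb E[q\,e^{i\xi\cdot z}]$. Then
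$$\|\chi(\xi)\|\le3(1+\|\xi\|)^2\mathcal S,\qquad \|\chi(\xi)\|\le Ce^{C\|\xi\|}\kappa^{1/64}.$$
Every Gaussian protocol also satisfies $\kappa\le2\overline{\mathcal V}^{1/2}$.

*Proof.* Write $\xi=ae$ with $a\ge0$ and $\|e\|=1$. For $|t|\le1$, Taylor's formula gives
$$e^{iat}=e^{-ia}\sigma(1)+ia\,e^{-ia}\sigma(t+1)-a^2\int_{-1}^1e^{iab}\sigma(t-b)\,db.$$
Set $t=e\cdot z$ and use $\|g(w)\|\le\|w\|\mathcal S$. This proves the first bound.

For the second, fix $j\ge0$ and $R\ge1$. Let $f(t)=t^j\zeta(t/R)$, where $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $f(t)=\int_{|b|\le2R}f''(b)\sigma(t-b)\,db$, and
$$\|f''\|_\infty\le C(j+1)^2(2R)^j\le C(j+1)^2\sqrt{j!}\,e^{2R^2}.$$
The standard Gaussian density is at least $ce^{-2R^2}$ on $[-2R,2R]$. Hence, for $v\in\mathbb R^N$,
$$\|\mathbb E[qf(v\cdot z)]\|\le C(j+1)^2\sqrt{j!}\,e^{4R^2}\,\mathbb E_{b\sim\mathcal N(0,1)}\|g(v,b)\|.\tag{1}$$

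Now let $v\sim\mathcal N(0,I_N)$. The Hermite polynomial $\mathrm{He}_j$ has Gaussian $L_2$ norm $\sqrt{j!}$, and integration by parts gives
$$\mathbb E_v[\mathrm{He}_j(e\cdot v)(v\cdot z)^j]=j!\,(e\cdot z)^j.$$
By Hölder's inequality, replacing $(v\cdot z)^j$ by $f(v\cdot z)$ changes the left side by at most
$$\sqrt{j!}\,(4j)^{j/2}\,(2e^{-R^2/2})^{1/4}\le C^{j+1}j!\,e^{-R^2/8}.$$
Combining this with (1) and Cauchy–Schwarz yields
$$\|\mathbb E[q(e\cdot z)^j]\|\le C^{j+1}\big(e^{4R^2}\kappa+e^{-R^2/8}\big).$$
If $0<\kappa\le e^{-8}$, take $R^2=\frac18\log(1/\kappa)$ and sum the exponential series. If $\kappa=0$, let $R\to\infty$. If $\kappa>e^{-8}$, use $\|\chi\|\le1$.

For the last claim, let $w$ be the first row of $U$. The protocol contains every vector multiple of $\sigma(w\cdot\bar z)$, so $\|g(w)\|^2\le\mathcal V^2\,\mathbb E_z(w\cdot\bar z)^2$. Since $\mathcal V\le1$ and $\mathbb E(w\cdot\bar z)^4\le12$, Cauchy–Schwarz gives $\kappa^2\le\sqrt{12}\,\overline{\mathcal V}$. ∎

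## Appendix B. Proof of the Flattening Theorem

Fix $k\ge16$ and $H=1+2\log k$, and put $M=2H^2$. Note that $6<H\le k$. An *equilibrium map* is a function $F(z)=A\sigma(p(z))$, where $p(z)$ solves
$$p=W\bar z+K\sigma(p)$$
and
$$\|W\|_F\le1,\qquad\|A\|_F\le1,\qquad\|K\|\le1-1/H,\qquad\|K\|_*\le M.\tag{2}$$
By contraction, the solution is unique and satisfies $\|p(z)\|\le\sqrt2H$ on $\mathbb B$.

### B.1 Reduction to an Equilibrium Map

**Lemma 4.** Under the hypotheses of Theorem 3, there are an equilibrium map $F$ and a number $0<\Lambda'\le e\Lambda$ such that
$$\sup_{z\in\mathbb B}\|T(z)-z-\Lambda'F(z)\|\le C\Lambda H^3k^{-2}.$$

*Proof.* First let $T$ be an ordinary stack. Discard zero blocks and use homogeneity to write
$$z_l=z_{l-1}+b_lV_l\sigma(U_l\bar z_{l-1}),\qquad\|U_l\|_F=\|V_l\|_F=1,\qquad b_l>0.$$
Each $b_l$ is at most the cost of its block, so $\prod_l(1+b_l)\le\Lambda$ by the arithmetic–geometric mean inequality. Put
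$$\gamma=1-1/H,\qquad\Lambda_l=\prod_{j\le l}(1+b_j/\gamma),\qquad\beta_l=1-\Lambda_{l-1}/\Lambda_l,$$
and let $\Lambda'$ be the last $\Lambda_l$. Bernoulli's inequality and $\log\Lambda\le H-1$ give $\Lambda'\le\Lambda^{1/\gamma}\le e\Lambda$. Also $\sum_l\beta_l\le\log\Lambda'\le H$. We use the identities
$$b_l\Lambda_{l-1}=\gamma\beta_l\Lambda_l,\qquad\beta_l\Lambda_l=\Lambda_l-\Lambda_{l-1},\qquad\frac{\beta_l}{\Lambda_{l-1}}=\frac1{\Lambda_{l-1}}-\frac1{\Lambda_l}.\tag{3}$$

*Rescaling.* Set $p_l=\sqrt{\beta_l}\,U_l\bar z_{l-1}/\Lambda_{l-1}$. The concatenated vector satisfies $p=W\bar z+K^0\sigma(p)$, and $T(z)-z=\Lambda'A\sigma(p)$, where
$$W_l=\frac{\sqrt{\beta_l}}{\Lambda_{l-1}}U_l,\qquad A_j=\gamma\sqrt{\beta_j}\,\frac{\Lambda_j}{\Lambda'}V_j,\qquad K^0_{lj}=\gamma\sqrt{\beta_l\beta_j}\,\frac{\Lambda_j}{\Lambda_{l-1}}U_l^\circ V_j\,\mathbf 1\{j<l\}.$$
Telescoping with (3) gives $\|W\|_F\le1$, $\|A\|_F\le1$, and
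$$\sum_j\|K^0_{lj}\|\sqrt{\beta_j}\le\gamma\sqrt{\beta_l},\qquad\sum_l\|K^0_{lj}\|\sqrt{\beta_l}\le\gamma\sqrt{\beta_j}.$$
The Schur test gives $\|K^0\|\le\gamma$. This bound persists when any of the matrix blocks $K^0_{lj}$ are set to zero.

*Nuclear norm.* Lay consecutive intervals of lengths $\beta_l$ in $[0,H]$, and let $t_l$ be their midpoints. Halve $[0,H)$ repeatedly, $J_0=\lceil2\log_2k\rceil\le2H$ times. Obtain $K$ from $K^0$ by deleting each block with $j<l$ for which $t_j$ and $t_l$ lie in the same final interval.

If a final interval contains at least two midpoints, the corresponding $\beta_l$ sum to at most twice its length. Since $\|K^0_{lj}\|\le\sqrt{\beta_l\beta_j}$, and different intervals involve disjoint coordinates,
$$\|K-K^0\|\le2Hk^{-2}.\tag{4}$$

For each surviving pair $j<l$, exactly one dyadic interval $I$ has $t_j$ in its left half and $t_l$ in its right half. Let $j_0$ be the last index in that left half. Then
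$$\frac{\Lambda_j}{\Lambda_{l-1}}=\frac{\Lambda_{j_0}}{\Lambda_{l-1}}\cdot\frac{\Lambda_j}{\Lambda_{j_0}},$$
and both factors are at most one. The submatrix belonging to $I$ is therefore a product of two matrices. Their squared Frobenius norms are bounded by the sums of $\beta_l$ over the right and left halves, respectively. Its nuclear norm is thus at most $\frac12\sum_{t_l\in I}\beta_l$. Summing over the $J_0$ levels gives $\|K\|_*\le H^2$.

Hence (2) holds. By (4), replacing $K^0$ with $K$ moves the fixed point by at most $H\cdot2Hk^{-2}\cdot\sqrt2H$.

*Two-sided stacks.* Use the same construction with $\gamma=1/4$, so that $\Lambda'\le e^{4B}=\Lambda$. After a sign change in $V_l$, an inverse block obeys $z_l=z_{l-1}+b_lV_l\sigma(U_l\bar z_l)$. Define its $p_l$ using $\bar z_l$ in place of $\bar z_{l-1}$. The only change to $K^0$ is a diagonal block $b_lU_l^\circ V_l$, which we retain in $K$. The diagonal part has operator norm at most $1/2$ and nuclear norm at most $B\le H$. So both $K^0$ and $K$ have operator norm at most $3/4\le1-1/H$, and $\|K\|_*\le M$. ∎

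### B.2 Local Approximation

**Lemma 5.** Let $F$ be an equilibrium map, $z_0\in\mathbb B$, and $1/k\le\rho\le1$. Put
$$Z=\{z\in\mathbb B:\|W^\circ(z-z_0)\|\le\rho\}.$$
There is a real vector-valued $\widetilde F$ with mass $e^{CkH^3}$ and bandwidth $CkH^3/\rho$ such that $\|F-\widetilde F\|\le CH^4\rho/k$ on $Z$.

*Proof.* **Step 1: Centering.** Define
$$\varphi(v)=\frac{\sigma(p(z_0)+\rho v)-\sigma(p(z_0))}{\rho},\qquad\Phi_u(z)=\varphi\Big(\frac{W^\circ(z-z_0)}\rho+u\Big).$$
The map $\varphi$ acts coordinatewise, is 1-Lipschitz, and vanishes at zero. For $z\in Z$, the vector $u^*=K[\sigma(p(z))-\sigma(p(z_0))]/\rho$ satisfies
$$u^*=K\Phi_{u^*}(z),\qquad F(z)=F(z_0)+\rho A\Phi_{u^*}(z).\tag{5}$$
In particular $\|u^*\|\le(1-1/H)(1+\|u^*\|)$, so $\|u^*\|\le H-1$. We only consider $u$ with $\|u\|\le H-1$. For these, $\|\Phi_u\|\le H$ on $Z$.

**Step 2: Smoothing.** Write row $j$ of $W^\circ/\rho$ as $r_je_j^\top$ with $\|e_j\|=1$. Then $\sum_jr_j^2\le\rho^{-2}$, and
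$$(\Phi_u(z))_j=\varphi_j(u_j)+r_jf_j(e_j\cdot z),$$
where $f_j$ is 1-Lipschitz and vanishes at $e_j\cdot z_0$.

For $0\le\nu\le J:=\lceil\log_2k\rceil$, apply Lemma 1 to every $f_j$ with $\delta=\rho2^{-\nu}$. This gives a real map $\Phi_u^\nu$ of bandwidth $C2^\nu/\rho$ such that, on $Z$,
$$\|\Phi_u-\Phi_u^\nu\|\le2^{-\nu},\qquad\|\Phi_u^\nu\|\le2H.\tag{6}$$
For any matrix $Q$, Cauchy–Schwarz over its columns shows that
$$Q\Phi^\nu_u\ \text{ has mass }\ \|Q\|_F(H+C/\rho)\le Ck\|Q\|_F.\tag{7}$$

**Step 3: A finite-state iteration.** Add zero neurons if necessary so that $K$ has at least $k$ rows. Let $K=\sum_is_i\mathbf a_i\mathbf b_i^\top$ be a singular value decomposition with decreasing $s_i$. Let $K_k$ be the sum of its first $k$ terms, so $\|K-K_k\|\le M/k$. For $i\le k$ define
$$h_i(u,z)=\frac1{2H}\sqrt{s_i/M}\;\mathbf b_i\cdot\Phi_u^J(z).$$
These numbers lie in $[-1,1]$ when $z\in Z$.

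From state $u$, draw $\hat h\in\Gamma^k$ with probability
$$P_z(u,\hat h)=\prod_{i\le k}|\alpha(h_i(u,z),\hat h_i)|^2.$$
The next state $u[\hat h]$ is the projection of $2H\sum_{i\le k}\sqrt{Ms_i}\,\hat h_i\mathbf a_i$ onto the ball of radius $H-1$. It depends only on $\hat h$. All dependence on $z$ is in the transition probabilities.

With $h_i$ in place of $\hat h_i$, the vector being projected would be $K_k\Phi_u^J(z)$. By Lemma 2, rounding changes it in expected norm by at most
$$2H\Big(M\sum_is_i\cdot C/k^2\Big)^{1/2}\le CHM/k.$$
Projection does not increase the distance to $u^*$. Using (5) and (6), we obtain
$$\mathbb E\|u[\hat h]-u^*\|\le\frac{CHM}k+\frac{2HM}k+2^{-J}+\Big(1-\frac1H\Big)\|u-u^*\|.$$
Start from $u_0=0$ and run $\tau=\lceil H^2\rceil$ steps. Then $\mathbb E\|u_\tau-u^*\|\le He^{-H}+CH^4/k\le CH^4/k$. Consequently, on $Z$ the function
$$F(z_0)+\rho\sum_{\hat h^1,\dots,\hat h^\tau}\Big(\prod_{t=1}^\tau P_z(u_{t-1},\hat h^t)\Big)A\Phi^J_{u_\tau}(z),\qquad u_t=u[\hat h^t],\tag{8}$$
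is within $CH^4\rho/k$ of $F(z)$.

**Step 4: Approximating the phases.** Fix a state $u$ and $\theta\in\{0,\dots,k-1\}^k$. We have $\theta\cdot h(u,z)=v\cdot\Phi_u^J(z)$, where
$$v=\frac1{2H}\sum_{i\le k}\theta_i\sqrt{s_i/M}\,\mathbf b_i,\qquad\|v\|\le\frac k{2H}.$$
The bound on $\|v\|$ uses $\sum_is_i\le M$.

Split the phase as $\sum_{\nu=0}^JD_\nu$, with $D_0=v\cdot\Phi_u^0$ and $D_\nu=v\cdot(\Phi_u^\nu-\Phi_u^{\nu-1})$. By (6) and (7), each $D_\nu$ is real, has mass $Ck^2$ and bandwidth $C2^\nu/\rho$, and satisfies $|D_\nu|\le k2^{-\nu}$ on $Z$. Put
$$d_\nu=\lceil8k2^{-\nu}+2H\rceil,\qquad E_\theta(z)=\prod_{\nu=0}^J\ \sum_{j<d_\nu}\frac{(iD_\nu(z))^j}{j!}.$$
On $Z$, factor $\nu$ differs from $e^{iD_\nu}$ by at most $(e|D_\nu|/d_\nu)^{d_\nu}\le e^{-d_\nu}\le k^{-4}$. The exact factors have modulus one, so
$$|E_\theta(z)-e^{i\theta\cdot h(u,z)}|\le(1+k^{-4})^{J+1}-1\le k^{-2}.\tag{9}$$
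Moreover, $\sum_\nu d_\nu\le Ck$ and $\sum_\nu d_\nu2^\nu\le CkH$. Hence $E_\theta$ has mass $e^{CkH}$ and bandwidth $CkH/\rho$.

**Step 5: Approximating the transitions.** Write $\omega_\theta=\prod_i\omega_{\theta_i}$ and define
$$\widetilde P_z(u,\hat h)=\Big|k^{-k/2}\sum_\theta\omega_\theta\,e^{-i\theta\cdot\hat h}E_\theta(z)\Big|^2.$$
With exact phases in place of $E_\theta$, this expression equals $P_z(u,\hat h)$. The matrix $(k^{-k/2}e^{-i\theta\cdot\hat h})$ is unitary and $\sum_\theta\omega_\theta^2=1$. By (9), the exact and approximate vectors inside the modulus, indexed by $\hat h$, are within $k^{-2}$ in Euclidean norm. The exact vector has norm one. Therefore
$$\sum_{\hat h}|\widetilde P_z(u,\hat h)-P_z(u,\hat h)|\le3k^{-2}\qquad(z\in Z).$$
This bound has no factor for the number of grid points.

Define $\widetilde F$ by replacing $P$ with $\widetilde P$ in (8). By induction on the number of steps, the total absolute change in the path weights is at most $(1+3k^{-2})^\tau-1\le CH^2k^{-2}$. By (6), this adds at most $C\rho H^3k^{-2}$ to the error on $Z$.

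It remains to bound the Fourier representation. Since $k^{-k/2}\sum_\theta|\omega_\theta|\le1$, each $\widetilde P_z(u,\hat h)$ has mass $e^{CkH}$ and bandwidth $CkH/\rho$ as a function of $z$. There are $k^{k\tau}\le e^{CkH^3}$ paths. Each contributes a product of $\tau$ such functions and one factor controlled by (7). Also $\|F(z_0)\|\le\sqrt2H$. Thus $\widetilde F$ has the stated mass and bandwidth. ∎

### B.3 Completion of the Proof

By Lemma 4, it suffices to approximate an equilibrium map $F$ and multiply by $\Lambda'$. Part 2 of Theorem 3 is Lemma 5 with $z_0=0$ and $\rho=1$.

For part 1, let $e_1,\dots,e_{k'}$ be the leading $k'=\min\{k,N\}$ right singular vectors of $W^\circ$. On their orthogonal complement, $W^\circ$ has operator norm at most $k^{-1/2}$. Fix a smooth $\zeta\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\zeta(t-j)=1$. The functions
$$\zeta_{\mathbf j}(z)=\prod_{i\le k'}\zeta(k\,e_i\cdot z-j_i),\qquad\mathbf j\in\{-k,\dots,k\}^{k'},$$
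form a partition of unity on $\mathbb B$. Each has moment $(Ck^2)^k$.

If $z,z'\in\mathbb B$ both satisfy $\zeta_{\mathbf j}>0$, then $|e_i\cdot(z-z')|\le2/k$ for every $i\le k'$. Since $\|W^\circ\|_F\le1$,
$$\|W^\circ(z-z')\|\le2/k+2k^{-1/2}\le4k^{-1/2}.$$
For each nonempty cell $\{z\in\mathbb B:\zeta_{\mathbf j}(z)>0\}$, apply Lemma 5 with $z_0$ in that cell and $\rho=4k^{-1/2}$. Call the result $\widetilde F_{\mathbf j}$.

The sum $\sum_{\mathbf j}\zeta_{\mathbf j}\widetilde F_{\mathbf j}$ is within $CH^4k^{-3/2}$ of $F$ on $\mathbb B$. Its moment is at most
$$(2k+1)^k(Ck^2)^k(1+CkH^3/\rho)^2e^{CkH^3}\le e^{C'kH^3}$$
for an absolute constant $C'$. ∎

## Appendix C. Proofs of the Upper Bounds

**Theorems 1(1) and 2(1).** We always have $\Delta_{L,B}\le1$. We may therefore assume that $\Lambda\le\lambda^{3/2}$ and that $\lambda$ exceeds a large absolute constant.

Take $k=\lfloor c\lambda/\log^3\lambda\rfloor$. Then $k\ge16$, $\Lambda\le k^2$, and $H\le3\log\lambda$. Choose $c$ small enough that each factor $e^{CkH^3}$ below is at most $e^{\lambda/256}$. By convexity,
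$$R(f_{\rm old})-R(f_{\rm top}\circ T\circ f_{\rm bot})\le|\mathbb E[q\cdot(T(z)-z)]|.\tag{10}$$

Suppose $\mathcal S\le e^{-\lambda}$. Theorem 3(1) and Lemma 3 bound the right side of (10) by
$$C\Lambda H^4k^{-3/2}+3\Lambda e^{CkH^3}e^{-\lambda}\le C\Lambda(\log\lambda)^9\lambda^{-3/2}.$$

Under either hypothesis of Theorem 2(1), Lemma 3 gives $\kappa\le2e^{-\lambda/2}$. Theorem 3(2) and Lemma 3 then bound the right side of (10) by
$$C\Lambda H^4k^{-1}+C\Lambda e^{CkH^3}e^{-\lambda/128}\le C\Lambda(\log\lambda)^7\lambda^{-1}.\qquad∎$$

**Corollary 2.** The preceding estimates of $|\mathbb E[q\cdot(T(z)-z)]|$ hold for two-sided stacks and for every pair $(z,q)$ allowed in Lemma 3.

In case 1, the competitor's hidden state is $T(G^{-1}(z))$. The map $T\circ G^{-1}$ is a two-sided stack of cost at most $2B$, so its amplification is $e^{8B}$.

In case 2, put $z'=f_0(x)$. Convexity bounds the gain by
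$$|\mathbb E[q\cdot(T(z')-z')]|+|\mathbb E[q\cdot(G(z')-z')]|.$$
Apply the estimates to both terms with the pair $(z',q)$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 A Common Construction

For odd $n$ and $s\in\{\pm1\}^n$, put $S=\sum_is_i$ and $\mathrm{MAJ}(s)=\sigma(S)-\sigma(S-1)\in\{0,1\}$. Paturi (1992) proved that there is an absolute $c_0>0$ such that every polynomial within $1/3$ of $\mathrm{MAJ}$ on the cube has degree at least $d:=\lceil c_0n\rceil$. By linear programming duality, some $\psi:\{\pm1\}^n\to\mathbb R$ satisfies
$$\sum_s|\psi(s)|=1,\qquad\sum_s\psi(s)\mathrm{MAJ}(s)\ge\tfrac13,\qquad\hat\psi_I:=\sum_s\psi(s)\prod_{i\in I}s_i=0\quad(|I|<d).$$

Let $x\in(\{\pm1\}^2)^n$ and $w\in\{(\pm1,0),(0,\pm1)\}^n$. Put $s_i=x^i\cdot w^i$ and $\Psi(x,w)=2^n\psi(s)$. For each fixed $w$, a uniform $x$ gives a uniform $s$. Thus $|\Psi|$ is a probability density relative to the uniform law, both jointly and for each fixed $w$.

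The following is the spectral computation of the pattern-matrix method (Sherstov 2011).

**Lemma 6.** The integral operator with kernel $\Psi$ between the uniform $L_2$ spaces has norm at most $2^{-d/2}$.

*Proof.* Expanding $\psi$ in characters gives
$$\Psi(x,w)=\sum_{|I|\ge d}\hat\psi_I\,2^{-|I|/2}\sum_{\mathbf j\in\{1,2\}^I}\Big(\prod_{i\in I}x^i_{j_i}\Big)\Big(\prod_{i\in I}\sqrt2\,w^i_{j_i}\Big).$$
Both families of products, indexed by $(I,\mathbf j)$, are orthonormal. Also $|\hat\psi_I|\le1$. ∎

In both constructions below, $f_{\rm bot}$ is the identity and $f_{\rm top}$ reads the last coordinate, which is zero on the data. The loss is $\frac12(f-y)^2$ with $|y|\le1$. Then $q=-ye_N$, and Assumptions 1 and 2 hold when $\|z\|\le1$. Balancing a neuron's input and output weights makes its cost equal to the product of their norms.

**Allocating the budget.** Let $L$ be finite and $j\in\{1,2\}$ with $j\le L$. Put $b=B/L$ and $b_0=\max\{b,1/2\}$. We spend at most $b_0$ on each of the first $j$ blocks. A later block $z\mapsto z+b'e_N\sigma(z_N)$ costs $b'$ and multiplies a nonnegative output by $1+b'$. The remaining depth and budget provide a total multiplier $\mathsf A\ge1$ with
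$$b_0^{\,j}\,\mathsf A\ge\Lambda/11.\tag{11}$$

If $b\ge1/2$, use $L-j$ blocks with $b'=b$, and note that $b\ge(1+b)/3$. If $b<1/2$, then $L\ge3$. Use $L-2$ blocks with $b'=(B-1)/(L-2)\le b$. In this case
$$\log(\Lambda/\mathsf A)\le2b+(L-2)(b-b')=1,$$
which proves (11). For $L=\infty$, use a finite depth whose amplification is at least $e^B/2$.

### D.2 Proof of Theorem 1(2)

Draw $(x,w)$ with density $|\Psi|$, and set
$$z=(x,w,0,0)/\sqrt{3n}\in\mathbb R^{4n+2},\qquad y=\operatorname{sign}\Psi(x,w).$$
Each character $e^{i\xi\cdot z}$ is a unimodular function of $x$ times a unimodular function of $w$. Lemma 6 therefore gives $\|\chi(\xi)\|\le2^{-d/2}$ for every $\xi$. By Lemma 1, every unit-norm neuron is a uniform limit of functions of mass $C$. Hence $\mathcal S\le C2^{-d/2}\le e^{-\lambda}$ for a suitable odd $n\le C\lambda$.

To construct the improving stack, observe that
$$S=\sum_{i=1}^n\sum_{j=1}^2|x^i_j+w^i_j|-2n.$$
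Each absolute value uses two neurons, and the constant uses one. One block can thus write $\tau S$ into the penultimate coordinate at cost $\tau(4n\sqrt{6n}+2n)\le12\tau n^{3/2}$. Take $\tau=\min\{1,b_0/(12n^{3/2})\}$.

A second block, of cost at most $b_0$, writes
$$\tfrac{b_0}3\big[\sigma(\tau S)-\sigma(\tau S-\tau)\big]=\tfrac{b_0\tau}3\,\mathrm{MAJ}(s)$$
into the last coordinate. Amplify it using (11) with $j=2$, and scale down if necessary. The prediction becomes $a\,\mathrm{MAJ}(s)$, where
$$c\min\{1,\Lambda n^{-3/2}\}\le a\le1/6.$$
Since $\mathbb E[y\,\mathrm{MAJ}(s)]\ge1/3$, the risk falls by at least $a/3-a^2/2\ge a/4$. ∎

### D.3 Proof of Theorem 2(2)

Choose an odd $n\le C\lambda$ with $2^{-d}\le e^{-3\lambda}$, and let $N\ge2n+1$. Set $z=(x,0,\dots,0)/\sqrt{2n}$.

For each $w$, define a data distribution as follows. With probability $1/2$, draw $x$ with density $|\Psi(\cdot,w)|$ and set $y=\operatorname{sign}\Psi(x,w)$. Otherwise draw $x$ uniformly and set $y=0$. The reference model does not depend on $w$, so neither does the protocol.

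Fix a realization of the protocol, with $p\le e^\lambda$ parameters. The last coordinates of its members span a space of functions of $x$ of dimension at most $p$. Let $(f_i)$ be an orthonormal basis of this space under the uniform law $\mathbb E_x$. For each member $h$ of the protocol,
$$\mathbb E[q\cdot h]=-\tfrac12\mathbb E_x[\Psi(x,w)h_N],\qquad\mathbb E\|h\|^2\ge\tfrac12\mathbb E_x h_N^2.$$
Since $\mathcal V$ is the supremum of $|\mathbb E[q\cdot h]|$ over members with $\mathbb E\|h\|^2\le1$,
$$\mathcal V^2\le\sum_i\big(\mathbb E_x[\Psi(x,w)f_i(x)]\big)^2.$$
By Lemma 6, the average of the right side over uniform $w$ is at most $p2^{-d}\le e^{-2\lambda}$. Averaging also over the protocol, we find a $w$ for which $\overline{\mathcal V}\le e^{-\lambda}$.

For this $w$, the unit vector $w/\sqrt n$ has inner product $\tau S$ with $z$, where $\tau=1/(\sqrt2\,n)$. One block of cost at most $b_0$ therefore outputs $(b_0\tau/3)\mathrm{MAJ}(s)$. By (11) with $j=1$, an admissible stack outputs $a\,\mathrm{MAJ}(s)$ with $c\min\{1,\Lambda/n\}\le a\le1/6$. Here $\mathbb E[y\,\mathrm{MAJ}(s)]\ge1/6$, so the risk falls by at least $a/6-a^2/2\ge a/12$. ∎

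## Appendix E. Proof of the Finite-Sample Certificate

Put $\kappa_r^2=r^{-1}\sum_j\|g(w_j)\|^2$. Since $\|g(w)\|^2\le\mathbb E_z(w\cdot\bar z)^2$, we have $\mathbb E\|g(w)\|^4\le12$. By Chebyshev's inequality,
$$\kappa^2\le\kappa_r^2+(24/(r\delta))^{1/2}$$
with probability at least $1-\delta/2$.

Let $\widehat g$ be the probe-sample estimate of $g$. Since $\mathbb E_w\sigma(w\cdot\bar z)^2=\|\bar z\|^2/2\le1$,
$$\mathbb E\,\frac1r\sum_j\|\widehat g(w_j)-g(w_j)\|^2\le\frac1n.$$
Markov's inequality and the triangle inequality give $\kappa_r\le\widehat\kappa+(2/(n\delta))^{1/2}$ with probability at least $1-\delta/2$. A union bound proves Proposition 1. ∎
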